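# Profile Inference with Constant Error per Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** Profile inference turns noisy sample counts of basic blocks into counts that some executions of the program could have produced. He, Mestre, Pupyrev, Wang, and Yu observed that such counts must form a *connected* flow. They proved that this makes the problem APX-hard, and they restored connectivity by a heuristic.

We show that the hardness disappears once every count is allowed a constant additive error. Given any control-flow graph and any separable convex cost on block and jump counts, our deterministic polynomial-time algorithm returns a connected integral flow $f$ and a vector $g$ whose cost is at most the optimum. On every block and every jump, $g\le f\le g+C$, where $C$ is a large absolute constant. Taking $C=0$ is impossible unless P = NP.

The theorem covers the linear and quadratic block objectives, binomial sampling likelihoods, and hard bounds on counts. It also yields a closed-walk analogue of the additive theorems for bounded-degree spanning trees. Finally, it finds a walk that covers as many vertices as the longest directed path while visiting each vertex $O(1)$ times.

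CCS Concepts: • **Software and its engineering** → *Compilers*; • **Theory of computation** → **Graph algorithms analysis**.

Additional Key Words and Phrases: profile-guided optimization, connected flows, additive approximation

## 1 INTRODUCTION

A compiler that knows how often each block runs can make better decisions about inlining and code layout. In production these frequencies are estimated by hardware sampling, so they are noisy, incomplete, and mutually inconsistent. *Profile inference* replaces them by nearby counts that are consistent with the control-flow graph.

If consistency means only flow conservation, the task is a minimum-cost flow problem [Levin et al. 2008]. However, a flow may contain an *island*: a loop that is executed but never entered. He et al. [2022] added the rule that the flow be connected to the entry block, and showed that the resulting Profile Inference Problem (PIP) is APX-hard. They also reported that repairing islands usually costs very little in practice, and asked for algorithms with provable guarantees, suggesting that these might come from the structure of real programs.

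We give such a guarantee without any assumption on the graph. Compiler passes read individual counts, so the guarantee concerns each block separately. The error is a constant number of executions per block, however large the graph or the counts.

### 1.1 Main Challenges

Three aspects of the problem stand in the way.

- *The executed blocks are unknown.* An optimal profile enters some hot loops and abandons others. A fractional solution may enter a loop with probability $1/100$, and then the loop must be either dropped or scaled up by a factor of 100.
- *The error must be additive.* The standard methods for connecting a directed flow add up several flows or multiply one by a constant. This changes a count of $10^9$ by billions.
- *Loops are nested.* Flow rounding can force one loop to be entered, at the price of $O(1)$ extra executions of its blocks. A block inside $d$ loops then pays $d$ times.

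### 1.2 Our Contributions

- We solve PIP for every separable convex objective up to an additive constant on each count (Theorem 2.1). This includes both primary objectives of He et al. It does not include their secondary, non-convex objective on branch probabilities.
- We prove that every fractional flow satisfying the natural cut constraints lies within an additive constant of a real execution profile, on all blocks and jumps at once (Corollary 4.2). The best earlier bound we know is a constant *factor*, for walks required to visit every vertex. It follows from the recent strong thin tree theorem [OpenAI 2026a,b], which our proof does not use.
- We derive two results on arbitrary digraphs. Bounds on the number of visits of a closed walk, if feasible, can be met up to an additive constant. The longest path can be matched by a walk with constantly many visits per vertex (Corollaries 4.3 and 4.4).

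The main new step is Lemma 3.6. Each loop gets a private copy of a routing tree, and the flow is rounded one bit at a time. Between two roundings each loop gives up a small part of its flow, so that few copies remain in use at any vertex. The rounding errors then form a geometric series.

Section 2 defines the model and states the theorem, which is proved in Section 3. Section 4 gives applications, Section 5 discusses related work, and Section 6 concludes.

## 2 THE PROFILE INFERENCE PROBLEM

### 2.1 Earlier Approaches and Their Limitations

The algorithm of He et al. [2022] computes a minimum-cost flow and then adds entry-to-exit paths through its islands. This can leave an error linear in the size of the graph.

Consider a path of $k$ blocks that starts at the entry and then branches to $a_0,\dots,a_k$. Each $a_i$ jumps to the exit, and $a_1,\dots,a_k$ have self-loops. The exit has no sample count, and every other block has count $k$. Raising or lowering a count costs $k_{inc}>0$ or $k_{dec}>0$ per unit.

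The only flow of cost zero sends $k$ units through $a_0$ and has $k$ islands. Repairing them raises every count on the initial path to $2k$. In contrast, sending one unit through each of $a_1,\dots,a_k$ gives a valid profile of cost $k\,k_{dec}$. If we forgive $d<k$ executions per block, the repaired flow still costs at least $k(k-d)k_{inc}$. So it matches the optimum only when $d\ge k-k_{dec}/k_{inc}$.

### 2.2 Optimization Model

Add to the control-flow graph a *root* $r$, representing the caller, with an edge to the entry and an edge from every exit. Subdividing an edge turns its count into a vertex count. It therefore suffices to treat vertex costs on a digraph $G=(V,E)$ without self-loops. We make no other assumption on $G$ or $r$, and we allow parallel edges.

*Constraints.* Let $\delta^-(S)$ and $\delta^+(S)$ be the edges entering and leaving $S\subseteq V$. A *circulation* is a vector $x\in\mathbb Q_{\ge0}^E$ with $x(\delta^-(v))=x(\delta^+(v))$ for all $v$. This common value is the *count* $x(v)$.

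For $R\subseteq V$, an integral circulation is *$R$-valid* if every vertex of positive count is reachable from $R$ along edges of positive flow. A *valid profile* is an $\{r\}$-valid circulation. By Euler's theorem, valid profiles are exactly the edge counts of closed walks from $r$, that is, of finite sequences of executions.

*Objectives.* Each vertex has integer bounds $0\le lo_v\le hi_v$, given in binary, and a convex cost $c_v:\{lo_v,\dots,hi_v\}\to\mathbb Q$ that can be evaluated in polynomial time. A valid profile is *feasible* if its counts obey the bounds. Let OPT be the minimum of $\sum_v c_v(f(v))$ over feasible profiles $f$.

**Theorem 2.1.** *Let $C=10^4$. Given an instance that has a feasible profile, a deterministic polynomial-time algorithm finds a valid profile $f$ and integers $g(v)\in[lo_v,hi_v]$ such that*

$$\sum_{v\in V}c_v(g(v))\le \mathrm{OPT}\qquad\text{and}\qquad g(v)\le f(v)\le g(v)+C\quad\text{for all }v\in V.$$

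*Moreover, $lo_r\le f(r)\le hi_r$.*

The vector $g$ only certifies the cost and need not be a flow. With $C=0$ and all bounds equal to 1, the algorithm would find Hamiltonian cycles. Hence only the value of the constant can be improved, unless P = NP.

## 3 THEORY AND ALGORITHMS

We first solve a relaxation. We then show how to round a circulation in which every loop is entered by at least three units of flow. Loops entered by less are contracted and handled recursively.

We repeatedly use the integrality of network flows [Ahuja et al. 1993] in the following form. Call a circulation *$1/q$-integral* if all its values are multiples of $1/q$.

**Observation 1.** *Given a circulation, an integer $q\ge1$, and a linear objective, one can find in polynomial time a $1/q$-integral circulation of no larger objective value in which every edge value and every vertex count has been rounded up or down to an adjacent multiple of $1/q$. Values that are already multiples do not change.*

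### 3.1 A Relaxation

Extend each $c_v$ linearly between consecutive integers. By subtracting constants, assume that $c_v(0)=0$ whenever $lo_v=0$. Let $y_v$ stand for the probability that $v$ is executed, and put

$$\varphi_v=y_v\,c_v\big(x(v)/y_v\big),$$

with $\varphi_v=0$ if $y_v=0$. Write $\varphi(S)=\sum_{v\in S}\varphi_v$. We minimize $\varphi(V)$ over circulations $x$ and vectors $y\in[0,1]^V$ subject to

$$
\begin{aligned}
&x(\delta^-(S))\ge y_v &&\text{for } v\in S\subseteq V\setminus\{r\},\\
&lo_v\,y_v\le x(v)\le hi_v\,y_v &&\text{for } v\in V,\\
&y_v=1 &&\text{if } v=r \text{ or } lo_v>0 .
\end{aligned}\tag{1}
$$

**Lemma 3.1.** *Program (1) can be solved in polynomial time, and its value is at most OPT. For every feasible solution, every $v$ with $y_v>0$, and every $\sigma\in[1,1/y_v]$,*

$$\sigma x(v)\in[lo_v,hi_v]\qquad\text{and}\qquad c_v(\sigma x(v))\le\sigma\varphi_v. \tag{2}$$

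*Proof.* A feasible profile gives a solution of the same cost: set $y_v=1$ on $r$ and on the executed vertices, and $y_v=0$ elsewhere.

If $lo_v=hi_v$, then $\varphi_v$ is linear. Otherwise, by convexity, it is the maximum over integers $j\in[lo_v,hi_v)$ of the linear functions

$$y_vc_v(j)+(x(v)-jy_v)\big(c_v(j+1)-c_v(j)\big).$$

For $y_v>0$ the maximum is attained at $j=\min(\lfloor x(v)/y_v\rfloor,hi_v-1)$, and for $y_v=0$ all these functions vanish. The cut constraints can be separated by minimum cut computations. So (1) is a linear program with a polynomial-time separation oracle, and the ellipsoid method solves it exactly [Grötschel et al. 1988].

If $y_v=1$, then $\sigma=1$ and (2) is immediate. Otherwise $lo_v=0$ and $c_v(0)=0$. Then (2) follows from convexity, since $\sigma x(v)=(\sigma y_v)\cdot x(v)/y_v$ and $\sigma y_v\le1$. □

### 3.2 Loops and Hubs

In Sections 3.2–3.4, $D$ is a digraph on $n$ vertices without self-loops, and $R$ is a nonempty set of its vertices. We build a *loop forest* of $(D,R)$ as follows.

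The outermost *loops* are the strong components of $D-R$ with at least two vertices. Each such loop $U$ gets an arbitrary *hub* $h_U\in U$. Given a loop $U$ and its hub, consider each strong component $Z$ of $D[U\setminus\{h_U\}]$. Choose an edge from $Z$ to $U\setminus Z$ and call it the *tree edge* of its tail. If $|Z|\ge2$, make $Z$ a loop with this tail as its hub, and continue inside $Z$.

There are at most $n$ loops, and any two are disjoint or nested. Call a simple path *nice* if it meets every loop in one subpath or not at all.

**Lemma 3.2.** *The following hold.*

1. *From any vertex of a loop $U$, the tree edges lead to $h_U$ without leaving $U$. Unless $U$ is outermost, the tree edge of $h_U$ leaves $U$.*
2. *For $a,b\in U$, a nice path from $a$ to $b$ in $D[U]$ can be found in polynomial time.*
3. *An integral circulation is $R$-valid if, for every loop $U$, its support connects $h_U$ to a vertex outside $U$.*

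*Proof.* (1) By induction, the tree edges inside a component $Z$ of $D[U\setminus\{h_U\}]$ lead to the edge chosen for $Z$. That edge goes to $h_U$ or to a topologically later component.

(2) Start with any simple path from $a$ to $b$ in $D[U]$. Treat the loops $W\subsetneq U$ that it meets, outer loops first. Replace the part between its first and last vertices in $W$ by a simple path in $D[W]$. A loop treated earlier either contains the whole replaced part, or is disjoint from $W$ and keeps or loses its entire subpath.

(3) The components of the support of a circulation are strongly connected. Suppose that one of them, $I$, avoids $R$. Since $|I|\ge2$, some loop contains $I$; let $U$ be the smallest. Then $h_U\in I$, since otherwise $I$ would lie in a smaller loop. So $I$ contains a vertex outside $U$, a contradiction. □

### 3.3 Heavy Loops

Given a circulation $x$ in $D$, call a loop $U$ *heavy* if $x(\delta^-(U))\ge3$, and *light* otherwise.

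**Theorem 3.3.** *Suppose that all loops of a loop forest of $(D,R)$ are heavy. For each $v$, let $\psi_v$ be a non-increasing function on $[\lfloor x(v)\rfloor,\infty)$ that is linear between consecutive integers and can be evaluated in polynomial time. Then one can find in polynomial time an $R$-valid circulation $F$ such that*

- *$\lfloor x(v)\rfloor\le F(v)\le x(v)+4107$ for all $v$,*
- *$F(v)\le\lceil x(v)\rceil$ for $v\in R$, and*
- *$\sum_v\psi_v(F(v))\le\sum_v\psi_v(x(v))$.*

The proof takes place in an auxiliary network $N$. It consists of a *base* copy of $D$ and one *lane* for every loop $U$. The lane has:

- a node $(v,U)$ for every $v\in U$;
- an arc $(v,U)\to(v',U)$ for every tree edge $(v,v')$ with $v\in U\setminus\{h_U\}$;
- a *port* from the base node $u$ to $(a,U)$ for every edge $(u,a)\in\delta^-(U)$;
- a *release arc* from $(h_U,U)$ to the base node $h_U$.

Thus flow enters the lane only from outside $U$, and it must travel to the hub. The path from a port through the release arc is called a *route*.

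For a circulation $z$ in $N$, write $z(v)$ and $z(v,U)$ for the counts of base and lane nodes. The *output* of lane $U$ is $z(h_U,U)$. The *load* of $v$ is $\lambda(v)=\sum_{U\ni v}z(v,U)$. Identifying all copies of each vertex and deleting the release arcs gives a circulation in $D$, the *projection* of $z$. Its count at $v$ lies between $z(v)$ and $z(v)+\lambda(v)$.

Lemma 3.2(1) has a consequence that we use several times:

> **(T)** If $v\in U\subseteq W$, then every route of lane $W$ that passes through $v$ continues inside $U$ to $h_U$.

**Lemma 3.4.** *If all loops are heavy, one can find in polynomial time a circulation $z$ in $N$ such that:*

1. *$x(v)\le z(v)\le x(v)+2$ and $\lambda(v)\le3$ for all $v$, and $z(v)=x(v)$ on $R$;*
2. *the projection of $z$ is $x+p$, where $p$ is a circulation with $p(v)\le5$ everywhere and $p(v)=0$ on $R$;*
3. *for every loop $U$, either lane $U$ has output 2, or $h_U$ has a tree edge and $p\ge1$ on it.*

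*Proof.* We maintain $z$ as a sum of three parts.

- The $x(e)$ units of each edge $e$, each placed on the base copy of $e$ or on a port that copies $e$.
- The flow inside the lanes, including the release arcs.
- Weighted *return paths*. Each is a nice path in the base that avoids $R$ and starts at the hub of a processed loop. It may be followed by one port.

Initially $z$ is $x$, placed in the base. We process the loops, outer loops first, and keep the following invariant.

> **(∗)** If $X$ is a single vertex or an unprocessed loop, then the return paths whose base vertices meet $X$ have total weight at most 2.

To process $U$, let $o(U)=\sum_{W\supsetneq U}z(h_U,W)$. If $o(U)\ge1$, do nothing. This flow continues along the tree edge of $h_U$, so (3) holds for $U$.

If $o(U)<1$, we *open* lane $U$ and send it two units, in two steps.

First consider each return path that meets $U$. It starts outside $U$, because an unprocessed loop contains no hub of a processed one. Being nice, it consists of a prefix outside $U$, an edge $e\in\delta^-(U)$, a subpath inside $U$ ending at some vertex $b$, and a possibly empty suffix outside $U$. Replace it by two return paths of the same weight:

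- the prefix, followed by the port of $e$ into lane $U$;
- a nice path from $h_U$ to $b$ in $D[U]$, followed by the suffix and by the old final port, if there was one.

Both paths are nice, and the lane carries the flow from the first to the second. By (∗), this sends $\omega\le2$ units into the lane.

Second, move $2-\omega$ units of $x$ from base copies of edges $(u,a)\in\delta^-(U)$ to their ports into lane $U$. Return each moved amount from $h_U$ to $a$ along a nice path in $D[U]$. Enough flow is available. Indeed, any part of $x(\delta^-(U))$ moved earlier went into a lane $W\supsetneq U$ at a vertex of $U$. By (T), these parts total at most $o(U)<1$, while $x(\delta^-(U))\ge3$.

Both steps preserve flow conservation. The return paths meeting $U$ now have total weight 2, which gives (∗) for $X\subseteq U$. Any other $X$ in (∗) is disjoint from $U$. Such an $X$ cannot meet both the prefix and the suffix of a nice path, so its weight does not grow.

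At the end, $z(v)$ equals $x(v)$ plus the weight of the return paths leaving $v$. With (∗), this gives the claims on $z(v)$. To bound the load, let $U$ be the innermost opened loop containing $v$, if there is one. Its lane contributes at most 2, and by (T) the outer lanes contribute at most $o(U)<1$. This proves (1). The circulation $p$ is the projection of the lane flows and return paths, so (2) follows.

Finally, the number of return paths meeting a loop grows by at most $|E(D)|$ for each enclosing loop. Each opening therefore creates polynomially many paths. All weights are multiples of the reciprocal of the common denominator of $x$. □

### 3.4 Pruning and Rounding

Rounding $z$ to integers at once would cost one unit at $v$ for every lane in use there. We therefore reduce the number of such lanes first. To *cancel* a route, move its flow to the corresponding edges of the base.

**Lemma 3.5.** *Cancelling routes preserves flow conservation and $1/q$-integrality. It does not decrease $z(v)$, and it does not increase $\lambda(v)$ or $z(v)+\lambda(v)$.*

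*Proof.* The route and its base copy join the same two base nodes, and the counts of these two nodes do not change. Every other base node on the route gains exactly what its lane copy loses. □

**Lemma 3.6.** *Let $z$ be a $1/q$-integral circulation in $N$ with all loads at most 4. In polynomial time one can cancel routes so that every lane loses at most $4q^{-1/3}$ of its output, and every vertex carries positive flow in fewer than $4q^{2/3}$ lanes.*

*Proof.* Put $\theta=2q^{-2/3}$ and $\tau=2q^{2/3}$. Mark the node $(v,U)$ if

$$z(v,U)\le\theta\qquad\text{and}\qquad \big|\{W\supseteq U:\ z(v,W)>0\}\big|\ge\tau .$$

After all marks have been placed, cancel every route that contains a marked node.

Consider a lane that still carries flow at $v$. Its node at $v$ was unmarked, so it failed one of the two conditions. Fewer than $4/\theta=2q^{2/3}$ lanes had flow above $\theta$ at $v$. The loops containing $v$ form a chain, so fewer than $\tau$ lanes with positive flow at $v$ fail the second condition. This bounds the number of lanes.

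Now fix $U$. Let $A$ be the set of $v\in U$ such that $(v,U)$ is marked and no later node on its way to $(h_U,U)$ is marked. Every cancelled route of lane $U$ passes through $A$, so the lane loses at most $\theta|A|$.

Before the cancellation, the lanes $W\supseteq U$ carry a total of at least $\tau/q$ at each $v\in A$, since each positive value is at least $1/q$. By (T), all this flow passes through $h_U$. By the definition of $A$, no route of these lanes passes through two vertices of $A$. Hence $|A|\tau/q\le\lambda(h_U)\le4$, and the loss is at most $4\theta q/\tau=4q^{-1/3}$. □

*Proof of Theorem 3.3.* Take $z$ and $p$ from Lemma 3.4. Every rounding of $z$ below uses Observation 1 with the objective $\Psi(z)=\sum_v\psi_v(z(v))$, summed over base nodes. A rounding keeps each count between two consecutive integers, where $\Psi$ is affine. Let $Q$ be the least power of two with $Q\ge\max(2^{15},4(n+1))$.

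1. Round $z$ to be $1/Q$-integral.
2. For $q=Q,Q/2,\dots,2^{15}$, apply Lemma 3.6 and then, if $q>2^{15}$, round $z$ to be $2/q$-integral.
3. Round $z$ to be integral, and separately round $p$ to an integral circulation $\hat p$.
4. Return $F$, the projection of $z$ plus $\hat p$.

Step 1 increases $\lambda(v)$ and $z(v)+\lambda(v)$ by at most $1/4$, and outputs equal to 2 do not change.

A rounding in Step 2 changes each node count by at most $1/q$ and leaves zero counts at zero. By Lemma 3.6 it therefore increases $\lambda(v)$ by at most $4q^{-1/3}$. We have

$$\sum_{j\ge15}4\cdot2^{-j/3}=\frac{1/8}{1-2^{-1/3}}<0.61\qquad\text{and}\qquad\sum_{j\ge16}2^{-j}=2^{-15}.$$

By induction the loads stay below $3+0.25+0.61<4$, so Lemma 3.6 always applies. After Step 2:

- every lane that started with output 2 has output at least $2-0.61-2^{-15}>1$;
- $z(v)+\lambda(v)\le x(v)+5+0.25+0.61+2^{-15}<x(v)+6$;
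- every vertex carries flow in fewer than $4\cdot2^{10}=4096$ lanes.

So Step 3 adds at most 4096 to $z(v)+\lambda(v)$. Since $\hat p(v)\le5$, we get $F(v)\le x(v)+4107$.

Initially $z(v)\ge x(v)$. Cancelling does not decrease $z(v)$, rounding does not move it past an integer, and finally $F(v)\ge z(v)$. Hence $F(v)\ge\lfloor x(v)\rfloor$. Since the $\psi_v$ are non-increasing, no stage increases the objective. A vertex of $R$ has no lane copies, so its count starts at $x(v)$ and changes only by rounding. Thus $F(v)\le\lceil x(v)\rceil$ on $R$.

It remains to check validity. If lane $U$ started with output 2, it ends with output at least 1, so $F$ contains a path from outside $U$ to $h_U$. Otherwise $\hat p\ge1$ on the tree edge of $h_U$, which leaves $U$. By Lemma 3.2(3), $F$ is $R$-valid. □

### 3.5 Light Loops

Fix a feasible solution $(x,y)$ of (1). A vertex $v\ne r$ with $x(v)=0$ has $y_v=0$, so $lo_v=0$ and $\varphi_v=0$. Set $f(v)=g(v)=0$ for these vertices, and delete them together with all edges of zero flow. Every remaining vertex has $y_v>0$. By the cut constraints, the remaining graph $G$ is strongly connected.

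A *subproblem* $(K,R,\sigma,x')$ consists of sets $\emptyset\ne R\subseteq K\subseteq V$, a scale $\sigma$, and a circulation $x'$ in $G[K]$ such that

- **(P1)** $1\le\sigma\le1/y_v$ for all $v\in K$;
- **(P2)** $\sigma x(v)\le x'(v)\le\sigma x(v)+6$ for all $v\in K$;
- **(P3)** $x'(\delta^-(S))\ge\sigma x(\delta^-(S))$ for all $S\subseteq K\setminus R$.

Quantities involving $x$ always refer to the whole graph $G$. We build each $x'$ afresh from $x$, which keeps errors from accumulating down the recursion.

**Lemma 3.7.** *For every subproblem one can construct an $R$-valid circulation $f$ in $G[K]$ and integers $g(v)\in[lo_v,hi_v]$, for $v\in K$, such that*

$$\sum_{v\in K}c_v(g(v))\le\sigma\varphi(K),\qquad 0\le f(v)-g(v)\le\begin{cases}7&v\in R,\\ C&v\in K\setminus R.\end{cases}$$

*Proof.* We use induction on $|K|$.

*Contraction.* Start with $D=G[K]$ and compute a loop forest of $(D,R)$. If some loop is light with respect to $x'$, contract it, delete the resulting self-loops, and compute a new forest. Stop when all loops are heavy.

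Each vertex of $D$ is now an original vertex or a *cluster*, that is, a contracted set $Z\subseteq K\setminus R$ with $G[Z]$ strongly connected. The count of a cluster is $\mu_Z=x'(\delta^-(Z))<3$. By (P3) and (1),

$$0<\sigma y_v\le\sigma x(\delta^-(Z))\le\mu_Z\qquad\text{for all }v\in Z. \tag{3}$$

*Rounding.* We define functions $\psi$ at the integers and interpolate linearly.

For an original vertex $v$ of $D$, let $t_v=\sigma x(v)$. For $j\ge\lfloor t_v\rfloor$, put

$$\psi_v(j)=\min\{c_v(i):\ i\in\{\lfloor t_v\rfloor,\lceil t_v\rceil\},\ i\le j\}.$$

By (P1) and (2) this is well defined, and with (P2) we get $\psi_v(x'(v))\le\psi_v(t_v)\le c_v(t_v)\le\sigma\varphi_v$.

For a cluster $Z$, let $\sigma_Z=\sigma/\min(1,\mu_Z)$. If $\mu_Z\ge1$, let $\psi_Z$ be the constant $\sigma\varphi(Z)$. If $\mu_Z<1$, let $\psi_Z(0)=0$ and $\psi_Z(j)=\min(0,\sigma_Z\varphi(Z))$ for $j\ge1$. In both cases $\psi_Z(\mu_Z)\le\sigma\varphi(Z)$.

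All these functions are non-increasing. Theorem 3.3, applied to $x'$, gives an $R$-valid circulation $F$ in $D$ with

$$\sum_v\psi_v(F(v))+\sum_Z\psi_Z(F(Z))\le\sigma\varphi(K). \tag{4}$$

For an original vertex $v$, let $g(v)$ attain the minimum defining $\psi_v(F(v))$. By (P2) and Theorem 3.3, $0\le F(v)-g(v)\le4114$. On $R$ the difference is at most $\lceil t_v+6\rceil-\lfloor t_v\rfloor\le7$.

*Expansion.* Each cluster has $F(Z)\le4110$. Choose a vertex $r_Z\in Z$. Extend every unit of $F$ entering $Z$ by a simple path in $G[Z]$ to $r_Z$. Precede every unit leaving $Z$ by a simple path in $G[Z]$ from $r_Z$. All these paths meet at $r_Z$, so the result is an $R$-valid circulation $f_0$ in $G[K]$. Its counts inside clusters are at most 8220. Let $R_Z=\{v\in Z:f_0(v)>0\}$.

*Recursion.* Keep the cluster $Z$ if $\mu_Z\ge1$, or if $F(Z)\ge1$ and $\varphi(Z)<0$.

If $Z$ is not kept, then $\mu_Z<1$. By (3), every $v\in Z$ has $y_v<1$ and hence $lo_v=0$. Set $g=0$ on $Z$. This costs $0=\psi_Z(F(Z))$.

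If $Z$ is kept, then $F(Z)\ge1$ in either case, because $F(Z)\ge\lfloor\mu_Z\rfloor$. So $r_Z\in R_Z$. Let $P(a,b)$ be the incidence vector of a simple path from $a$ to $b$ in $G[Z]$, or of a simple cycle through $a$ if $a=b$. Define

$$x_Z=\sigma_Z\Big(x|_{G[Z]}+\sum_{e=(u,a)\in\delta^-(Z)}x(e)P(r_Z,a)+\sum_{e=(b,u)\in\delta^+(Z)}x(e)P(b,r_Z)\Big).$$

This is a circulation, because $x(\delta^-(Z))=x(\delta^+(Z))$. We check that $(Z,R_Z,\sigma_Z,x_Z)$ is a subproblem.

- (P1) is inherited if $\mu_Z\ge1$. Otherwise $\sigma\le\sigma_Z=\sigma/\mu_Z\le1/y_v$ by (3).
- For the lower bound in (P2), the last edge of $P(r_Z,a)$ replaces the inflow that $a$ received from outside $Z$. For the upper bound, each of the two sums adds at most $\sigma_Zx(\delta^-(Z))\le\max(1,\mu_Z)\le3$ to any count.
- For (P3), let $S\subseteq Z\setminus R_Z$. Every path $P(r_Z,a)$ with $a\in S$ enters $S$, and so it replaces the corresponding edge from outside $Z$.

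Since $|Z|<|K|$, induction gives an $R_Z$-valid circulation $f_Z$ and values of $g$ on $Z$. Their cost is at most $\sigma_Z\varphi(Z)=\psi_Z(F(Z))$.

*Assembly.* Let $f=f_0+\sum_{Z\text{ kept}}f_Z$. This circulation is $R$-valid, because $f_0$ connects each $R_Z$ to $R$. The cost bound follows from (4). The difference $f(v)-g(v)$ is nonnegative everywhere, and it was bounded above for original vertices of $D$. Inside a cluster it is at most

- $8220$, if the cluster is not kept;
- $8220+7$, if the cluster is kept and $v\in R_Z$;
- $C$, by induction, if the cluster is kept and $v\notin R_Z$, since then $f_0(v)=0$. □

*Proof of Theorem 2.1.* Solve (1) and apply Lemma 3.7 to $(V,\{r\},1,x)$. The cost of $g$ is at most $\varphi(V)\le\mathrm{OPT}$. By Theorem 3.3, $f(r)$ is $\lfloor x(r)\rfloor$ or $\lceil x(r)\rceil$, so it obeys the bounds of $r$.

The sets $K$ in the recursion are distinct and pairwise disjoint or nested, so there are $O(|V|)$ calls. In each call, every entry of $x'/\sigma$ is a sum of distinct values $x(e)$. Each $\sigma_Z$ is therefore either $\sigma$ or the reciprocal of a sum of at most $|E|^2$ such values. Hence all numbers have polynomial size, and the algorithm runs in polynomial time. □

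## 4 APPLICATIONS

### 4.1 Linear and Quadratic Objectives

He et al. [2022] charge a block with sample count $w(v)$ the amount $k\,|f(v)-w(v)|^i$, where $i\in\{1,2\}$. The coefficient $k$ is $k_{inc}$ for an increase and $k_{dec}$ for a decrease. Blocks without a sample count are free. Write $cost_{L_i}(f,w)$ for the total, and $\mathrm{OPT}_i(w)$ for its minimum over valid profiles.

**Corollary 4.1.** *For $i\in\{1,2\}$, one can find in polynomial time a valid profile $f$ and counts $w'$ with $w\le w'\le w+C$ such that $cost_{L_i}(f,w')\le\mathrm{OPT}_i(w)$.*

*Proof.* We first bound the counts. Decompose an optimal profile $f^*$ into simple cycles. Retain at most $|E|$ cycles that cover its support, and $\min(f^*(v),\lceil w(v)\rceil)$ cycles through each sampled block $v$. The retained cycles form a valid profile of no larger cost. So we may take $lo_v=0$ and $hi_v=|E|+\sum_u\lceil w(u)\rceil$. Apply Theorem 2.1 and put $w'=w+f-g$. □

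In particular, if $n$ blocks are sampled, the triangle inequality gives $\sqrt{cost_{L_2}(f,w)}\le\sqrt{\mathrm{OPT}_2(w)}+C\sqrt{k_{inc}\,n}$.

### 4.2 Sampling Noise

He et al. motivate the quadratic objective as an approximation to binomial sampling. Theorem 2.1 applies to that model directly. Suppose that each execution of a block is recorded independently with a known rational probability $\rho\in(0,1)$, and that all counts are known to be at most $M$. Up to a constant, the negative log-likelihood of a count $j\in[w(v),M]$ is

$$-\log\binom{j}{w(v)}-j\log(1-\rho).$$

Its increments $\log\frac{j+1-w(v)}{j+1}-\log(1-\rho)$ are non-decreasing, so it is convex. To obtain rational convex costs, evaluate it to accuracy $\eta/2$ and add $\eta j^2$, where $\eta=\varepsilon/(4|V|M^2)$. We get a valid profile within $C$ per block of a vector whose log-likelihood is at least that of the best valid profile minus $\varepsilon$.

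### 4.3 From Fractional Flows to Executions

**Corollary 4.2.** *Let $x$ be a circulation with $x(\delta^-(S))\ge\min(1,x(v))$ whenever $v\in S\subseteq V\setminus\{r\}$. One can find in polynomial time a valid profile $f$ with $\lfloor x\rfloor\le f\le\lceil x\rceil+C$ on every vertex and every edge.*

*Proof.* Subdivide all edges. This preserves the hypothesis. Indeed, a set is entered at least as much as its set of original vertices was. Moreover, a set containing the midpoint of $e$ either contains the tail of $e$ or is entered by $x(e)$ units along $e$.

Put $lo_v=\lfloor x(v)\rfloor$, $hi_v=\lceil x(v)\rceil$, and $c_v=0$. Put $y_r=1$ and $y_v=\min(1,x(v))$ for $v\ne r$. Then $(x,y)$ is feasible for (1), and Lemma 3.7 applies. □

This rounding does not depend on an objective. If the set of executed blocks is prescribed, one may optimize a non-separable convex function over the circulations on these blocks that cross every cut at least once, and then round. One example is $\sum_{(u,v)}|x(u,v)-w(u,v)x(u)|$, a convex penalty for deviating from given branch probabilities $w(u,v)$.

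### 4.4 Walks with Few Visits

Taking all costs to be zero in Theorem 2.1 gives the following.

**Corollary 4.3.** *Suppose that a digraph has a closed walk from $r$ that visits each vertex $v$ between $lo_v$ and $hi_v$ times. Then one can find in polynomial time the edge counts of a closed walk from $r$ that visits each $v$ between $lo_v$ and $hi_v+C$ times.*

The longest directed path cannot be approximated within $n^{1-\varepsilon}$ unless P = NP [Björklund et al. 2004]. A constant number of visits per vertex removes this gap entirely.

**Corollary 4.4.** *Given a digraph with nonnegative vertex weights in which $t$ is reachable from $s$, one can find in polynomial time an $s$–$t$ walk that visits each vertex at most $C+1$ times and whose distinct vertices weigh at least as much as the heaviest simple $s$–$t$ path.*

*Proof.* Add $r$ with edges $(r,s)$ and $(t,r)$, cost zero, and bounds $lo_r=hi_r=1$. Give every other vertex the bounds $[0,1]$, with $c_v(0)=0$ and $c_v(1)$ equal to minus its weight. The profile from Theorem 2.1 passes through $r$ once and visits every $v$ with $g(v)=1$. Take an Euler tour of it and delete $r$. □

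## 5 RELATED WORK

Levin et al. [2008] introduced the flow model of profile inference, and He et al. [2022] added connectivity. Mannens et al. [2021] study exact connected flows with prescribed demands. They give an $n^{O(tw)}$ algorithm for treewidth $tw$ and a matching lower bound under the Exponential Time Hypothesis.

Additive degree guarantees are classical for spanning trees [Fürer and Raghavachari 1994; Singh and Lau 2015] and arborescences [Bansal et al. 2009]. These structures need not conserve flow. For directed closed walks, the earlier guarantees we know are multiplicative. An et al. [2021] use thin trees to bound the visits to each vertex, obtaining an $O(\log n/\log\log n)$-approximation for the bottleneck asymmetric traveling salesman problem. With strong thin trees [OpenAI 2026a,b], the same approach turns a Held–Karp solution $x$ into a spanning closed walk with $O(x(v))$ visits to each $v$. Thus the case of Corollary 4.3 in which all bounds equal 1 is not new, up to the value of the constant. Our bound is $x(v)+O(1)$, and we also optimize over the set of visited vertices. Christalla and Traub [2026] preserve the rounded degrees of depot vertices in constant-factor tours, which corresponds to our guarantee on $R$. Unlike that work and the thin tree method, we give no multiplicative bound on the length of the walk.

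Several ingredients are borrowed. Svensson [2015] forces a set to be entered by diverting fractional flow through an auxiliary node before rounding, and lanes extend this device to nested sets. Contracting sets with small boundary and recursing inside them follows Svensson et al. [2020] and Traub and Vygen [2022], as does the use of nice paths. Our loop forest is a variant of the forests described by Ramalingam [2002]. Program (1) combines prize-collecting cut constraints [Bienstock et al. 1993] with perspective functions [Frangioni and Gentile 2006]. Rounding one bit at a time is standard in discrepancy theory [Lovász et al. 1986]. The bounded-load lifting of Lemma 3.4 and the pruning of Lemma 3.6 are, to our knowledge, new.

## 6 DISCUSSION AND CONCLUSION

For separable convex objectives, the connectivity rule can be enforced in polynomial time at the price of a constant number of executions per block, on every control-flow graph.

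The result is theoretical. The constant is large, the relaxation is solved by the ellipsoid method, and we have not implemented the algorithm. For code with shallow loop nests, rounding the circulation of Lemma 3.4 directly to integers replaces 4107 in Theorem 3.3 by the depth of the loop forest plus 11.

Three questions remain. The first is the smallest possible $C$; we cannot exclude $C=1$. The second is whether a similar guarantee holds for the secondary objective of He et al., which compares branch probabilities as ratios. The third is the whole-program problem, in which the entry count of each function must equal the total count of its call sites.
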